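\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathsf D}
\newcommand{\Cr}{\mathcal N}
\newcommand{\jn}{\langle n\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Sharp results for a delayed higher-order Boussinesq system]{Well-Posedness in $H^{-1}$ and the Exact Stability Threshold for a Higher-Order Boussinesq System with Time-Varying Boundary Delay}
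\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nonlinear fifth-order Boussinesq system on $(0,L)$ whose boundary feedback has an instantaneous gain $\alpha>0$ and a delayed gain $\beta$. The delay $\tau\in W^{2,\infty}_{\rm loc}$ stays between two positive constants and satisfies $\dot\tau\le d<1$. We prove local well-posedness for data of any size in $H^s$, $-1\le s\le0$. Under a nondegeneracy condition on the nonlinearity, the flow is discontinuous for $s<-1$. For $-1\le s\le 0$, small solutions obey a global exponential decay estimate in $H^s$, for every such delay with bounded $\ddot\tau$, if and only if $L$ avoids an at most countable set and $|\beta|<\alpha(1-d)^{1/2-s/5}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Boussinesq systems describe long surface waves of small amplitude that travel in both directions along a channel. The family derived by Bona, Chen and Saut \cite{BCS} includes a third-order system of KdV--KdV type and, at the next order of approximation, a fifth-order one. The nonlinearity of the latter contains three derivatives and does not preserve the $L^2$ norm.

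Pazoto and Rosier \cite{PR} stabilized small solutions of the third-order system from the boundary. A time-varying delay was added in \cite{CCGM1} for the linearized system, and recently in \cite{CCGM2} for small $L^2$ solutions of the nonlinear system on intervals of length less than $\sqrt3\pi$.

Much less is known at fifth order. Without delay, Capistrano-Filho, Gallego and Pazoto \cite{CGP} obtained local solutions for small data in $H^3$, and exponential decay for the linearization. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} considered the delayed problem \eqref{sys} below. Their first theorem gives local solutions for small data in $H^3$. Their second gives exponential decay of the linearization when
\begin{equation}\label{old}
L<\pi\sqrt{\frac{5a_1}{3a}},\qquad 2a_1\alpha>|\beta|\Big(1+\frac{a_1^2}{1-d}\Big).
\end{equation}
They leave global existence and stability of the nonlinear system open.

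Here we lower the regularity of the data from $H^3$ to $H^{-1}$ and remove the smallness assumption from the local theory. We then determine the lengths and gains for which small nonlinear solutions decay exponentially whatever the admissible delay. The answer depends on the Sobolev index.

\subsection{Notations and main results}
Let $a,a_1,L,\alpha>0$, let $\beta,\alpha',\beta',\rho\in\R$, and put $P=\partial_x+a\partial_x^3+a_1\partial_x^5$. The system of \cite{BCCS}, for $U=(\eta,\omega)$, $t>0$ and $0<x<L$, is
\begin{equation}\label{sys}
\begin{cases}
\eta_t+P\omega=-(\eta\omega)_x-\alpha'(\eta\omega_{xx})_x,\\
\omega_t+P\eta=-\omega\omega_x-a(\omega\omega_x)_{xx}-(\eta\eta_{xx})_x+\beta'\omega_x\omega_{xx}+\rho\,\omega\omega_{xxx},\\
U=U_x=0\ \text{ at }x=0,L,\qquad \eta_{xx}(t,0)=0,\\
\omega_{xx}(t,L)=\alpha\eta_{xx}(t,L)+\beta\eta_{xx}(t-\tau(t),L),\\
U(0,\cdot)=U_0,\qquad \eta_{xx}(\cdot,L)=z_0\ \text{ on }(-\tau(0),0).
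\end{cases}
\end{equation}
As in \cite{BCCS}, we fix $d\in[0,1)$ and assume that, for some constants $\tau_0,\tau_1$,
\begin{equation}\label{tau}
0<\tau_0\le\tau(t)\le\tau_1,\qquad \dot\tau(t)\le d,\qquad \tau\in W^{2,\infty}(0,T)\ \text{ for all }T>0.
\end{equation}
We write $\theta(t)=t-\tau(t)$. For an interval $I$, $H^s(I)$ is the space of restrictions of elements of $H^s(\R)$, with the quotient norm. The state space and the energy of order $s$ are
\[
\Hs^s=H^s(0,L)^2\times H^{s/5}(-\tau(0),0),\qquad
E_s(t)=\|U(t)\|_{H^s(0,L)}^2+\|\eta_{xx}(\cdot,L)\|^2_{H^{s/5}(\theta(t),t)}.
\]
If $\beta\neq0$, then $E_0$ is equivalent to the energy used in \cite{BCCS}. Solutions are understood in the weak sense of Definition \ref{def}. The spaces $X^s_T\subset L^2(0,T;H^{s+2}(0,L)^2)$ are defined in Section \ref{sec2}.

\begin{theorem}\label{A}
Assume \eqref{tau} and let $-1\le s\le0$.
\begin{enumerate}[\rm(i)]
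\item For every $(U_0,z_0)\in\Hs^s$ there is $T>0$ such that \eqref{sys} has a solution with
\[
U\in X_T^s\cap C([0,T];H^s(0,L)^2),\qquad \eta_{xx}(\cdot,L)\in H^{s/5}(0,T).
\]
It is unique in $X_T^{-1}$. The same $T$ works for all data of $\Hs^s$ in an $\Hs^{-1}$-neighborhood of $(U_0,z_0)$, and there the solution map is locally Lipschitz from $\Hs^s$ to the spaces above.
\item For every $T>0$ there are $\eps_T,C_T>0$ such that, if $(U_0,z_0)\in\Hs^s$ and $E_{-1}(0)\le\eps_T$, this solution exists on $[0,T]$ and satisfies $E_s(t)\le C_TE_s(0)$.
\item Suppose that $(\alpha',\,2+\beta'-3\rho)\ne(0,0)$ and let $T>0$. There are data $U_0^\nu\in C_c^\infty(0,L)^2$, $\nu\in\mathbb N$, with $z_0=0$, which tend to $0$ in $H^r(0,L)^2$ for every $r<-1$, and whose solutions exist on $[0,T]$ but do not tend to $0$ in $\mathcal D'((0,T)\times(0,L))$.
\end{enumerate}
\end{theorem}

The modeling relations in \cite{BCCS} give $\alpha'=a-\frac13$ and $2+\beta'-3\rho=1-2a$. They therefore imply the hypothesis of (iii).

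Following Rosier \cite{R}, we introduce the set of critical lengths
\[
\Cr=\{L>0:\ Pu=i\mu u\ \text{ for some }\mu\in\R\text{ and }0\ne u\in H^5\cap H_0^3(0,L;\mathbb C)\}.
\]
By Proposition \ref{crit}, $\Cr$ is at most countable, contains no $L\le2\pi\sqrt{5a_1/(3a)}$, and is empty if $9a^2<20a_1$.

\begin{theorem}\label{B}
Let $-1\le s\le0$ and consider the conditions
\begin{equation}\label{new}
L\notin\Cr,\qquad |\beta|<\alpha\,(1-d)^{\frac12-\frac s5}.
\end{equation}
\begin{enumerate}[\rm(i)]
\item Assume \eqref{new} and \eqref{tau}. If $s<0$, assume also that $\ddot\tau\in L^\infty(0,\infty)$. There are $\eps,\delta,C>0$ such that every solution of \eqref{sys} with $E_s(0)\le\eps$ is global and
\begin{equation}\label{decay}
E_s(t)\le Ce^{-2\delta t}E_s(0),\qquad t\ge0.
\end{equation}
If in addition $E_0(0)$ is finite, of any size, then $E_0(t)\le Ce^{-2\delta t}E_0(0)$.
\item If one of the conditions \eqref{new} fails, there is a smooth delay satisfying \eqref{tau}, with bounded $\ddot\tau$, for which no $\eps,\delta,C>0$ make \eqref{decay} true for all data with $E_s(0)\le\eps$.
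\end{enumerate}
\end{theorem}

For $s=0$, \eqref{old} implies \eqref{new}, because $1+a_1^2/(1-d)\ge 2a_1/\sqrt{1-d}$. Thus Theorem \ref{B} covers all the parameters of \cite{BCCS}, and it settles both questions left there for small data.

Several ideas are borrowed. That a bounded interval acts as a hidden dissipation at negative regularity was exploited for KdV, with $s>-1$, by Bona, Sun and Zhang \cite{BSZ}. Our spaces are variants of those of Bourgain \cite{Bo} and of Molinet and Ribaud \cite{MR}, with a modulation exponent below $\frac12$ as in Colliander and Kenig \cite{CK}. We estimate dyadic blocks as in Tao \cite{T}. Molinet and Vento \cite{MV} reached the endpoint for KdV--Burgers and deduced discontinuity below it by the scheme of Bejenaru and Tao \cite{BT}, which we also follow. The exponentially weighted fixed point is as in \cite{PR}. The condition $|\beta|<\alpha\sqrt{1-d}$ appears for the wave equation in \cite{NVF}, and high-frequency instability for constant delays is proved in \cite{NP}. For difference equations with variable delay, stability is known to depend on the function space \cite{MM}.

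\subsection{Outline}
Section \ref{sec2} contains the linear and bilinear estimates and the proof of Theorem \ref{A}. Section \ref{sec3} proves Theorem \ref{B} and describes $\Cr$. Section \ref{sec4} records what remains open.

\section{Well-posedness results}\label{sec2}
Until Subsection \ref{seccrit} we rescale $x$, $t$ and $U$ so that $L=2\pi$ and $P=\partial_x^5+p_3\partial_x^3+p_1\partial_x$. This does not affect $\alpha$, $\beta$, $d$ or the criticality of the length. With $J(\eta,\omega)=(\omega,\eta)$, the equations read $U_t+JPU=\Q(U,U)$, where $\Q$ is the symmetric bilinear map given by
\begin{equation}\label{Q}
\Q(U,U)=\partial_x\begin{pmatrix}\alpha'\eta_x\omega_x-p_0\eta\omega\\ \eta_x^2+\frac{\beta'-3\rho}2\omega_x^2-\frac{p_0}2\omega^2\end{pmatrix}
+\partial_x^2\begin{pmatrix}-\alpha'\eta\omega_x\\(\rho-a)\omega\omega_x-\eta\eta_x\end{pmatrix}.
\end{equation}
Here $p_0,p_1,p_3$ are real constants. We regard functions on $(0,L)$ as functions on $\T=\R/2\pi\mathbb Z$. Then $\Q$ is continuous from $L^2_tH^1(\T)\times L^2_tH^1(\T)$ to $L^1_tH^{-2}(\T)$.

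A hat denotes the Fourier transform in $t$, with dual variable $\mu$, and a subscript $n$ denotes a Fourier coefficient in $x$. Put $\jn=1+|n|$ and
\[
\kappa=|\mu|^{1/5},\qquad k=1+\kappa,\qquad \ell=k+|n|,\qquad m=1+\big||n|-\kappa\big|.
\]
Then $k,m\le\ell\le2k+m$. With $\Delta=\big||\mu|-|n|^5\big|$, we have
\begin{equation}\label{lm}
\ell^5\sim\jn^5+\Delta,\qquad \ell^4m\sim\jn^4+\Delta .
\end{equation}
Fix $b=0.49$ and define spaces on $\R\times\T$ by
\[
\|U\|_{X^s}=\|\ell^{s+2}m^{b}\hat U_n(\mu)\|_{L^2(\R\times\mathbb Z)},\qquad
\|F\|_{Y^s}=\|k^s\ell^{-2}m^{-b}\hat F_n(\mu)\|_{L^2(\R\times\mathbb Z)}.
\]
The elements of $X^s$ supported in $0\le t\le T$ form $X_T^s$. Throughout, $-1\le s\le0$. Since $b<\frac12$,
\begin{equation}\label{sum}
\sum_n m^{2b-2}\lesssim1,\qquad \int_0^\infty m^{2b-2}\,d\kappa\lesssim1 .
\end{equation}

\begin{lemma}\label{cut}
Multiplication by a function $\zeta(t)$ of bounded variation is bounded on $X^s$, and on $H^r(\R)$ for $|r|<\frac12$, with norm $\lesssim\|\zeta\|_\infty+\operatorname{Var}\zeta$. For $U\in X^s$, $\|\one_IU\|_{X^s}\to0$ as the length of the time interval $I$ tends to $0$.
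\end{lemma}

\begin{proof}
By superposition it is enough to treat indicators of half-lines. So we need the Hilbert transform in $\mu$ to be bounded for the relevant weight. By \cite{HMW}, this holds on $L^2(w\,d\mu)$, with a bound depending only on the supremum over intervals of the product of the averages of $w$ and $w^{-1}$. The case of $H^r$ is classical. For $X^s$ and fixed $n$, \eqref{lm} shows that the weight is equivalent to
\[
w(\Delta)=(\jn^5+\Delta)^{(2s+4-8b)/5}(\jn^4+\Delta)^{2b},\qquad 0\le \Delta w'/w\le\gamma:=\tfrac{4+2b}5<1.
\]
Let $\Delta_*$ be the maximum of $\Delta$ on a given interval. There $w\le w(\Delta_*)$ and $w^{-1}\le w(\Delta_*)^{-1}(\Delta_*/\Delta)^\gamma$. The average of $(\Delta_*/\Delta)^\gamma$ is $O(1)$, since $\Delta$ is the distance to a set of at most two points. This proves the first statement.

By density, it suffices to prove the second for trigonometric polynomials with coefficients $\phi\in C_c^\infty(\R)$. For these, $\|\one_I\phi\|_{H^{\gamma/2}}\to0$.
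\end{proof}

For $|r|<\frac12$ we therefore identify $H^r(I)$ with the elements of $H^r(\R)$ supported in $\bar I$.

\subsection{Linear problem}
Write $W=(\eta,\omega)$ and
\[
\Gamma_0W=(W(0),W(L)),\quad \Gamma_1W=(W'(0),W'(L)),\quad \Gamma_2W=(\eta''(0),\omega''(L)-\alpha\eta''(L)).
\]
For $\sigma\in\R$, consider
\begin{equation}\label{lin}
U_t+\sigma U+JPU=F,\qquad \Gamma_0U=\Gamma_1U=0,\qquad\Gamma_2U=(0,g),\qquad U(0)=U_0,
\end{equation}
with output $y=\eta_{xx}(\cdot,L)$.

\begin{definition}\label{def}
A solution of \eqref{lin} on $(0,T)$ is a pair $U\in L^2(0,T;H^1_0(0,L)^2)$, $y\in H^{-1/5}(0,T)$, extended by zero to $t<0$, such that
\begin{equation}\label{weak}
\Big(\frac d{dt}+\sigma\Big)\langle U,\Phi\rangle-\langle U,JP\Phi\rangle+(\alpha y+g)\varphi''(L)+y\psi''(L)=\langle F,\Phi\rangle+\langle U_0,\Phi\rangle\delta_0
\end{equation}
in $\mathcal D'(-\infty,T)$, for all $\Phi=(\varphi,\psi)\in C^\infty([0,L])^2$ with $\Gamma_0\Phi=\Gamma_1\Phi=0$ and $\varphi''(0)=0$. It is a solution of \eqref{sys} if $\sigma=0$, $F=\Q(U,U)$ and $g=\beta(z_0+y)\circ\theta$. Unless stated otherwise, solutions of \eqref{sys} are taken in $X_T^{-1}$.
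\end{definition}

The test functions satisfy $\Phi_n=O(\jn^{-3})$, so they lie in $H^{2+b}(\T)$. Hence $\langle F,\Phi\rangle$ is defined for $F\in Y^s$ and for $F\in L^1_tH^{-2}(\T)$. Composition with $\theta$ is justified in Lemma \ref{comp}.

Let $A=-JP$, with domain $\{W\in H^5(0,L)^2:\Gamma_jW=0,\ j=0,1,2\}$. If $\Gamma_0W=\Gamma_1W=0$ and $\Gamma_2W=(0,g)$, integration by parts gives
\begin{equation}\label{en}
\re(JPW,W)_{L^2}=\alpha|\eta''(L)|^2+\re\big(g\,\overline{\eta''(L)}\big).
\end{equation}
In particular, $A$ is dissipative.

\begin{lemma}\label{uniq}
Problem \eqref{lin} has at most one solution on $(0,T)$.
\end{lemma}

\begin{proof}
Suppose that the data vanish, and set $V(t)=\int_0^tU$. Integrate \eqref{weak} in time. For almost every $t$, interior test functions give $JPV=-U-\sigma V$, so $V(t)\in H^5\cap H^1_0$. The values $\Phi'''(0)$, $\Phi'''(L)$, $\psi''(0)$ and $\Phi''(L)$ are arbitrary, so an integration by parts gives $\Gamma_1V=\Gamma_2V=0$. Thus $V'=(A-\sigma)V$ and $V(0)=0$, and dissipativity yields $V=0$. Then $y=0$ by \eqref{weak}.
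\end{proof}

We call $\sigma$ \emph{admissible} if $\sigma=1$, or if $L\notin\Cr$ and $-\sigma_0\le\sigma\le0$, where $\sigma_0\in(0,1)$ is sufficiently small.

\begin{lemma}\label{ode}
Let $\lambda=\sigma+i\mu$ with $\sigma$ admissible, and let $f\in L^2(0,L)^2$. The equation $(\lambda+JP)W=f$ has exactly one solution with prescribed $\Gamma_0W,\Gamma_1W,\Gamma_2W$. Uniformly in $\lambda$,
\begin{equation}\label{res}
\sum_{j=0}^4k^{2-j}\|W^{(j)}\|_\infty\lesssim k^{-2}\|f\|_{L^1}+\sum_{j=0}^2k^{2-j}|\Gamma_jW|.
\end{equation}
Let $G(\lambda)$ be the value of $\eta''(L)$ when $f=0$, $\Gamma_0W=\Gamma_1W=0$ and $\Gamma_2W=(0,1)$. Then $G$ is bounded, and
\begin{equation}\label{Gb}
|G(\lambda)|\le\alpha^{-1}+C|\sigma|\qquad\text{if }\sigma\le0.
\end{equation}
There is a constant $\zeta_0$ of modulus one such that, as $\mu\to+\infty$,
\begin{equation}\label{Ga}
G(1+i\mu)=\frac{1+\zeta}{(1-\alpha)\zeta-(1+\alpha)}+o(1),\qquad \zeta=\zeta_0e^{-2i\kappa L}.
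\end{equation}
\end{lemma}

\begin{proof}
\emph{Large frequencies.} Let $|\sigma|\le1$. By conjugation we may take $\mu>0$. First replace $\lambda+JP$ by $i\kappa^5+J\partial_x^5$. On $u=\eta+\omega$ and $v=\eta-\omega$, this operator acts as $i\kappa^5+\partial_x^5$ and $i\kappa^5-\partial_x^5$. The roots of $r^5=-i$ are $-i$, two roots $r_1,r_2$ with negative real part, and $-\bar r_1,-\bar r_2$. The first operator has the fundamental solution
\[
\one_{x>0}\sum_{\re r\le0}\frac{e^{\kappa rx}}{5(\kappa r)^4}-\one_{x<0}\sum_{\re r>0}\frac{e^{\kappa rx}}{5(\kappa r)^4},
\]
whose $j$th derivative is $O(\kappa^{j-4})$ for $j\le4$. The second operator is minus the conjugate of the first. This reduces \eqref{res} to the case $f=0$.

For $u$ we use the basis $e^{-i\kappa x}$, $e^{\kappa r_jx}$, $e^{\kappa\bar r_j(L-x)}$ $(j=1,2)$, and for $v$ the conjugate basis. The matrix of $(\kappa^{-j}\Gamma_j)_{j=0}^2$ is then $\mathsf M(e^{i\kappa L})+O(e^{-c\kappa})$. Here $\mathsf M$ is continuous on the unit circle and is obtained by dropping each decaying exponential at the end where it is small.

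In this reduced system impose $\Gamma_0W=\Gamma_1W=0$, and let $c_u$ be the coefficient of $e^{-i\kappa x}$ in $u$. Applying $(\partial_x-\kappa r_1)(\partial_x-\kappa r_2)$ at $0$, and $(\partial_x+\kappa\bar r_1)(\partial_x+\kappa\bar r_2)$ at $L$, we find
\[
u''(0)=\kappa^2c_u(i+r_1)(i+r_2),\qquad u''(L)=\kappa^2c_ue^{-i\kappa L}\,\overline{(i+r_1)(i+r_2)}.
\]
So $u''(L)=\zeta_1e^{-i\kappa L}u''(0)$ with a constant $|\zeta_1|=1$, and likewise $v''(L)=\bar\zeta_1e^{i\kappa L}v''(0)$. The condition $\eta''(0)=0$ gives $u''(L)=\zeta v''(L)$, with $\zeta_0=-\zeta_1^2$. Hence
\begin{equation}\label{red}
2\eta''(L)=(1+\zeta)v''(L),\qquad 2(\omega''-\alpha\eta'')(L)=\big((1-\alpha)\zeta-(1+\alpha)\big)v''(L).
\end{equation}
Since $|1-\alpha|<1+\alpha$, zero boundary data force both oscillatory coefficients to vanish. The other coefficients then vanish because $r_1\neq r_2$. Thus $\mathsf M$ is uniformly invertible, which proves \eqref{res} for the principal part.

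The omitted terms have order at most three. Their contribution to $k^{-2}\|f\|_{L^1}$ is at most $Ck^{-1}$ times the left side of \eqref{res}. They are absorbed for large $k$, and they change $G$ by $O(k^{-1})$. Now \eqref{Ga} follows from \eqref{red}.

\emph{Bounded frequencies.} We impose ten conditions on a ten-dimensional space of solutions. By compactness and continuity in $\lambda$, it suffices to exclude eigenvalues of $A$ with $\re\lambda=1$, and with $\re\lambda=0$ if $L\notin\Cr$. The former are excluded by \eqref{en}. For the latter, \eqref{en} gives $W''(L)=0$. The functions $u=\eta\pm\omega$ satisfy $Pu=\mp i\mu u$, so $0=2\re(Pu,u)=-|u''(0)|^2$. They belong to $H^3_0$ and therefore vanish.

Finally, \eqref{res} bounds $G$ and $\|W\|_{L^2}$. Then \eqref{en} gives $\alpha|G|^2\le|G|+C|\sigma|$, which implies \eqref{Gb}.
\end{proof}

By the Lumer--Phillips theorem, $A$ generates a contraction semigroup. Such a semigroup on a Hilbert space is exponentially stable if its resolvent exists and is bounded on $i\R$ \cite{Pr}. This applies when $L\notin\Cr$. After reducing $\sigma_0$, the semigroup $e^{t(A-\sigma)}$ decays exponentially for every admissible $\sigma$.

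We shall compare \eqref{lin} with a damped periodic equation. Let $Z$ be the Fourier multiplier on $\T$ with symbol $Z_n=\jn^4+in^5J$, and let $\D=(\partial_t+Z)^{-1}$. By \eqref{lm},
\begin{equation}\label{Z}
|(i\mu+Z_n)^{-1}|\lesssim\ell^{-4}m^{-1}.
\end{equation}
In particular $\D$ is bounded from $Y^s$ to $X^s$.

\begin{lemma}\label{carl}
For $|r|<\frac12$, $c\in H^r(\R)^2$ and finitely supported sequences $(\phi_n)$ in $\mathbb C^2$,
\begin{align}
\sum_n\jn^{4+10r}\Big|\int_0^\infty e^{-tZ_n}c(t)\,dt\Big|^2&\lesssim\|c\|_{H^r}^2,\label{c1}\\
\Big\|\one_{t>0}\sum_ne^{-tZ_n}\phi_n\Big\|_{H^r}^2&\lesssim\sum_n\jn^{10r-4}|\phi_n|^2.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Diagonalize $J$, so that $Z_n$ becomes $z_n=\jn^4\pm in^5$. For small $c_0>0$, the intervals with center $n^5$ and length $c_0\jn^4$ are disjoint. Hence $\sum_n(\re z_n)\delta_{z_n}$ gives mass $O(h)$ to every square of side $h$ resting on the imaginary axis. By Carleson's embedding theorem \cite[Chapter II]{Ga}, this implies $\sum_n\re z_n|\Psi(z_n)|^2\lesssim\|\Psi\|^2$ on the Hardy space of the right half-plane. Take $\Psi(z)=(1+z)^r\int_0^\infty e^{-zt}c(t)\,dt$. Its norm is comparable to $\|\one_{t>0}c\|_{H^r}\lesssim\|c\|_{H^r}$, which gives \eqref{c1}. Estimate \eqref{c2} is dual to \eqref{c1} with $-r$ in place of $r$.
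\end{proof}

\begin{proposition}\label{linear}
Let $\sigma$ be admissible and $U_0\in H^s(0,L)^2$. Let $F\in Y^s$ and $g\in H^{s/5}(\R)$ be supported in $t\ge0$. Then \eqref{lin} has a solution on $(0,\infty)$, and
\begin{equation}\label{linest}
\|U\|_{X^s}+\|y\|_{H^{s/5}}+\|U-\D F\|_{C_b([0,\infty);H^s(0,L))}\lesssim\|U_0\|_{H^s}+\|F\|_{Y^s}+\|g\|_{H^{s/5}}.
\end{equation}
Moreover $(U-\D F)(0)=U_0$. If $U_0=0$ and $F=0$, then $\hat y(\mu)=G(\sigma+i\mu)\hat g(\mu)$.
\end{proposition}

\begin{proof}
Assume first that $s\in\{-1,0\}$, that $U_0=\phi$ is a trigonometric polynomial, that $F$ is one with coefficients in $C_c^\infty(\R)$, and that $g\in C_c^\infty(\R)$. For the moment we do not restrict the supports. Let $U$ be the mild solution with source $F+\phi\delta_0$ and boundary datum $g$ that vanishes for very negative $t$. It decays exponentially, and $\hat U(\mu)$ solves the boundary value problem of Lemma \ref{ode}. Put $\hat y=\hat\eta_{xx}(\mu,L)$, so that \eqref{weak} holds on $\R$. Write $\mathcal A=\|\phi\|_{H^s(\T)}+\|F\|_{Y^s}+\|g\|_{H^{s/5}}$.

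\smallskip\noindent\emph{Step 1: the initial datum.}
Let $U^0=\one_{t>0}e^{-tZ}\phi$ and $B=Z-\sigma-JP$. The symbol $B_n$ is $O(\jn^4)$. By \eqref{Z}, \eqref{sum} and $k^{2s}|d\mu|\lesssim\ell^{2s+4}d\kappa$,
\[
\|U^0\|_{X^s}^2+\|BU^0\|_{Y^s}^2\lesssim\sum_n|\phi_n|^2\int_0^\infty\ell^{2s}m^{2b-2}d\kappa\lesssim\mathcal A^2 .
\]
For $j=0,1,2$, estimate \eqref{c2} with $r=(s+2-j)/5$ gives $\|\partial_x^jU^0(\cdot,0)\|_{H^r}\lesssim\mathcal A$. The function $W=\hat U-\hat U^0$ solves $(\lambda+JP)W=f$ on $(0,L)$, where $f=\hat F+B\hat U^0$. Set
\[
\mathcal R(\mu)=\sum_n\ell^{-2}m^{-1}|f_n|+|\hat g|+\sum_{j=0}^2k^{2-j}|\partial_x^j\hat U^0(\mu,0)|.
\]
The Cauchy--Schwarz inequality and \eqref{sum} give $\|k^s\mathcal R\|_{L^2}\lesssim\mathcal A$.

\smallskip\noindent\emph{Step 2: the Fourier coefficients.}
Let $P_n$ be the symbol of $P$. By \eqref{lm}, there is $m_0$ such that $|(\lambda+JP_n)^{-1}|\lesssim\ell^{-4}m^{-1}$ whenever $m\ge m_0$. Put
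\[
W^{\rm p}=\sum_{n:\,m\ge m_0}(\lambda+JP_n)^{-1}f_ne^{inx}.
\]
Then $\sum_{j\le2}k^{2-j}\|\partial_x^jW^{\rm p}\|_\infty\lesssim\mathcal R$. The source of $W-W^{\rm p}$ contains only the modes with $m<m_0$, for which $\ell\sim k$. So \eqref{res} gives
\begin{equation}\label{rem}
\sum_{j=0}^4k^{2-j}\|\partial_x^j(W-W^{\rm p})\|_\infty\lesssim\mathcal R.
\end{equation}
In particular $|\hat y|\lesssim\mathcal R$, which bounds $y$.

Each of $W$ and $W'$ takes equal values at $0$ and $L$. The jumps of the higher derivatives are those of $W-W^{\rm p}$. Integration by parts and \eqref{rem} therefore give
\begin{equation}\label{jump}
(\lambda+JP_n)W_n=f_n+\sum_{j=0}^2(in)^j\hat c_j(\mu),\qquad |\hat c_j|\lesssim k^{2-j}\mathcal R,
\end{equation}
with $c_j$ independent of $n$. Using \eqref{jump} for $m\ge m_0$ and \eqref{rem} for $m<m_0$, we obtain
\[
|W_n|\lesssim\ell^{-4}m^{-1}|f_n|+\ell^{-2}m^{-1}\mathcal R .
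\]
Since $\ell^s\le k^s$, this and \eqref{sum} yield $\|U\|_{X^s}\lesssim\mathcal A$.

\smallskip\noindent\emph{Step 3: continuity in time.}
By \eqref{jump},
\[
(U-\D F)_n=U^0_n+(\partial_t+Z_n)^{-1}\Big(B_nU_n+\sum_{j=0}^2(in)^jc_j\Big),\qquad \|c_j\|_{H^{(s+j-2)/5}}\lesssim\mathcal A .
\]
For $t\ge0$, $U^0$ is bounded and continuous in $H^s(\T)$. So is $\D BU$, because $BU\in L^2_tH^{s-2}(\T)$ and $\|e^{-tZ_n}\|_{L^2(0,\infty)}\lesssim\jn^{-2}$. If $(s,j)\ne(-1,0)$, the same holds for the term with $c_j$: apply \eqref{c1} to $c_j(t-\cdot)$ with $r=(s+j-2)/5$.

If $(s,j)=(-1,0)$, write $c_0=(\partial_t+1)\tilde c$ with $\tilde c\in H^{2/5}$. Then
\[
(\partial_t+Z_n)^{-1}c_0=\tilde c+(1-Z_n)(\partial_t+Z_n)^{-1}\tilde c .
\]
The first term does not depend on $n$. It represents a Dirac mass at $x=0$ and vanishes on $(0,L)$. The second is bounded and continuous in $H^{-1}(\T)$, by \eqref{c1} with $r=\frac25$. All these bounds are $O(\mathcal A)$.

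\smallskip\noindent\emph{Step 4: general data.}
For $s\in\{-1,0\}$, every $U_0\in H^s(0,L)^2$ is the restriction of some $\phi\in H^s(\T)^2$ of comparable norm. By density, the solution operator extends to all $(U_0,F,g)$ and satisfies \eqref{linest}. By Lemma \ref{uniq} it does not depend on the choice of $\phi$. Interpolation gives \eqref{linest} for $-1<s<0$.

If $F$ and $g$ are supported in $t\ge0$, we may take their smooth approximations supported in $t>0$. Then $U$ vanishes for $t<0$, so does $y$ by \eqref{weak}, and $(U-\D F)(0)=U_0$. These properties, the condition $\Gamma_0U=0$ and \eqref{weak} pass to the limit.
\end{proof}

The next lemma is the origin of the exponent in \eqref{new}. For $\Lambda\ge1$, put $\|y\|_{r,\Lambda}=\|(\Lambda^2+\mu^2)^{r/2}\hat y\|_{L^2}$. This is an equivalent norm on $H^r(\R)$.

\begin{lemma}\label{comp}
Let $\theta\in C^1(\R)$ with $\dot\theta\ge1-d$, let $w\in L^\infty(\R)$, and let $-1\le r\le0$. If $r<0$, assume $\ddot\theta,\dot w\in L^\infty(\R)$. Then $y\mapsto w\,(y\circ\theta)$ extends from $L^2$ to $H^r(\R)$. Its norm for $\|\cdot\|_{r,\Lambda}$ is at most $\|w\|_\infty(1-d)^{r-1/2}+o(1)$ as $\Lambda\to\infty$.
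\end{lemma}

\begin{proof}
The transpose is $S\phi=(w\phi/\dot\theta)\circ\theta^{-1}$. A change of variables gives
\[
\|S\phi\|_{L^2}\le\|w\|_\infty(1-d)^{-1/2}\|\phi\|_{L^2},
\]
which settles $r=0$. Under the additional assumptions, we also have
\[
\|(S\phi)'\|_{L^2}\le\|w\|_\infty(1-d)^{-3/2}\|\phi'\|_{L^2}+C\|\phi\|_{L^2}.
\]
So $S$ has norm at most $\|w\|_\infty(1-d)^{-3/2}+C/\Lambda$ for $\|\cdot\|_{1,\Lambda}$. Interpolate to the index $-r$, which is exact for weighted $L^2$ spaces, and transpose.
\end{proof}

When $\theta$ and $w$ are given only on $[0,T]$ or $[0,\infty)$, we extend $\theta$ affinely and $w$ by constants.

\subsection{Nonlinear problem}
For dyadic $N,K,M\ge1$, the \emph{block} $(N,K,M)$ is the set of $(\mu,n)$ with $\ell\in[N,2N)$, $k\in[K,2K)$ and $m\in[M,2M)$. For a nonempty block, $K,M\le N$, and
\begin{equation}\label{dich}
K\sim N\quad\text{or}\quad N\lesssim M.
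\end{equation}
In this subsection $\|\cdot\|$ is the norm of $L^2(\R\times\T)$.

\begin{lemma}\label{blocks}
Let $u_j\in L^2(\R\times\T)$ have spectrum in the block $(N_j,K_j,M_j)$, $j=1,2,3$. Then:
\begin{enumerate}[\rm(a)]
\item $\|u_1\|_{L^\infty_xL^2_t}\lesssim M_1^{1/2}\|u_1\|$.
\item $|\iint u_1u_2u_3|\lesssim K_{\min}^{5/2}M_{\min}^{1/2}\|u_1\|\|u_2\|\|u_3\|$.
\item $\|u_1u_2\|\lesssim\min(K_1,K_2)^{9/4}(M_1M_2)^{1/2}\|u_1\|\|u_2\|$.
\item If $\iint u_1u_2u_3\ne0$, the two largest $N_j$ are comparable and $M_{\max}\gtrsim N_{\min}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a block, $|\mu|\lesssim K^5$, and there are $O(M)$ values of $n$ for each $\mu$. This gives (a). It also gives (b), by Young's inequality first in $n$ and then in $\mu$.

For (c), let $K_1\le K_2$. Conjugation preserves both the blocks and $|u_1u_2|$. After splitting each function in two, we may thus assume that both spectra lie in $\mu\ge0$. By the Cauchy--Schwarz inequality, it suffices to show that for fixed $(\mu,n)$ the set of contributing $(\mu_1,n_1)$ has measure $O(K_1^{9/2}M_1M_2)$. On this set, $0\le\mu_1\le\min(\mu,CK_1^5)$, and one of the functions
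\[
h_\pm(\mu_1)=\mu_1^{1/5}\pm(\mu-\mu_1)^{1/5}
\]
lies within $4\max(M_1,M_2)$ of $n$ or of $-n$. We have $h_-'\gtrsim K_1^{-4}$ and $-h_+''\gtrsim K_1^{-9}$. So $\mu_1$ ranges over a set of measure $O(K_1^{9/2}\max(M_1,M_2))$. For each $\mu_1$ there are $O(\min(M_1,M_2))$ values of $n_1$. This proves (c).

The first part of (d) holds because $\ell$ is subadditive. For the second, take points of the three blocks with sum zero, numbered so that $\kappa_1\ge\kappa_2\ge\kappa_3$. Then $\kappa_1^5=\kappa_2^5+\kappa_3^5\le(\kappa_2+\kappa_3/5)^5$. Hence the sum of any two $\kappa_j$ exceeds the third by at least $\frac45\kappa_3$. But one of the $|n_j|$ is the sum of the other two. It follows that $\kappa_3\lesssim M_{\max}$, and so $\ell_3\le2k_3+m_3\lesssim M_{\max}$.
\end{proof}

\begin{proposition}\label{bil}
Put $[U,V]_s=\|U\|_{X^s}\|V\|_{X^{-1}}+\|U\|_{X^{-1}}\|V\|_{X^s}$. For $U,V\in X^s$,
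\[
\|\Q(U,V)\|_{Y^s}+\|\D\Q(U,V)\|_{C_b(\R;H^s(\T))}\lesssim[U,V]_s .
\]
\end{proposition}

\begin{proof}
By density we may assume that the spectra are compact, so that continuity in time is clear. The components of $\Q$ are combinations of terms $\partial_x(\partial_x^pu\,\partial_x^qv)$ with $p+q\le2$. Decompose $u$ and $v$ into blocks, indexed by $1$ and $2$. By symmetry we keep only the pairs with $N_1\ge N_2$, and we measure $u$ in $X^s$ and $v$ in $X^{-1}$. Write $M'=\max(M_1,M_2)$.

\smallskip\noindent\textbf{Estimate in $Y^s$.}
Test against a function in the dual space, whose weight is $k^{-s}\ell^2m^b$, and index its blocks by $3$. We may take all Fourier transforms nonnegative. Since $K_3\lesssim N_1$ and $s+1\ge0$, we have to bound on $(L^2)^3$ the trilinear convolution form with multiplier
\begin{equation}\label{mult}
\frac{|n_3|N_1}{K_3N_3^2N_2}\,(M_1M_2M_3)^{-b}.
\end{equation}
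Let $M=M_{\max}$.

\begin{claim}\label{cl1}
On each triple of blocks, this form has norm $O(M^{-0.07})$.
\end{claim}

Choose an index at which $M_{\max}$ is attained, and call the other two $i,j$. By (b) and (c), the form with multiplier $(M_1M_2M_3)^{-b}$ has norm at most
\[
CM^{1-3b}\,\Theta=CM^{-0.47}\,\Theta,\qquad \Theta=\min\big\{K_{\min}^{5/2},\ \min(K_i,K_j)^{9/4}\big\}.
\]
Let $C_0$ be a large constant.

\emph{Case 1: $N_2\le N_1/8$.} Then $N_3\sim N_1$, and $N_2\lesssim M$ by (d). The fraction in \eqref{mult} is $O((K_3N_2)^{-1})$. Let $S_-$ and $S_+$ be the smaller and the larger of $N_2$ and $K_3$. The pair $\{i,j\}$ contains $2$ or $3$, so
\[
\Theta\le(S_-^{5/2})^{5/9}(S_+^{9/4})^{4/9}=S_-^{7/18}K_3N_2 .
\]
The norm is therefore $O(M^{7/18-0.47})$.

\emph{Case 2: $N_2>N_1/8$ and $\min(K_i,K_j)\le C_0N_3^{28/27}$.} Now $N_3\lesssim M$ by (d), and the fraction is $O((K_3N_3)^{-1})$. Since
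\[
\Theta\lesssim(K_3^{5/2})^{2/5}(N_3^{7/3})^{3/5}=K_3N_3^{7/5},
\]
the norm is $O(M^{0.4-0.47})$.

\emph{Case 3: $N_2>N_1/8$ and $\min(K_i,K_j)>C_0N_3^{28/27}$.} Then $\{i,j\}=\{1,2\}$, and $M'\le M=M_3\sim N_3$. Both $|n_1|$ and $|n_2|$ are much larger than $|n_3|$, so $n_1$ and $n_2$ have opposite signs. Using $|\kappa_1^5-\kappa_2^5|\le|\mu_3|$, we get
\[
|n_3|\le4M'+|\kappa_1-\kappa_2|\lesssim M'+N_3^5K_1^{-4}\lesssim M'+N_3^{23/27}.
\]
By (b), the norm is at most a constant times
\[
\frac{M'+N_3^{23/27}}{K_3N_3^2}\,K_3^{5/2}(M')^{-0.48}N_3^{-0.49}\lesssim N_3^{23/27-0.99}\lesssim M^{-0.13}.
\]
This proves Claim \ref{cl1}.

By (d) and \eqref{dich}, each of the nine dyadic parameters is either $O(M)$ or comparable to $N_1$. So $O(\log^9(2M))$ triples correspond to given $M$ and $N_1$. Since $N_2\sim N_1$ or $N_3\sim N_1$, we can sum over $N_1$ by the Cauchy--Schwarz inequality, and then over $M$.

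\smallskip\noindent\textbf{Estimate of $\D\Q$.}
By translation invariance, it suffices to consider $t=0$. For dyadic $R$ and $R\le\jn<2R$, \eqref{Z} gives
\[
(i\mu+Z_n)^{-1}=(i\mu+R^5)^{-1}+O(\jn^5\ell^{-9}m^{-1}).
\]
The error contributes $O(\|\Q(U,V)\|_{Y^s})$. This follows from the Cauchy--Schwarz inequality in $\mu$ and the bound
\[
\int_\R\jn^{10+2s}k^{-2s}\ell^{-14}m^{2b-2}\,d\mu\lesssim\int_0^\infty m^{2b-2}\,d\kappa\lesssim1.
\]
For the main term, define
\[
I_R(f)=\Big(\sum_{R\le\jn<2R}\Big|\int_\R\frac{\hat f_n(\mu)}{i\mu+R^5}\,d\mu\Big|^2\Big)^{1/2}\lesssim\Big\|\int_{-\infty}^0e^{R^5t}f\,dt\Big\|_{L^2_x}\le\|f\|_{L^2_xL^1_t}.
\]
Only blocks with $N_1\gtrsim R$ matter, and for them $R^{s+1}N_1^{-s}\lesssim N_1$. A pair of blocks therefore contributes at most a constant times
\[
\Sigma=\frac{N_1}{N_2}(M_1M_2)^{-b}I_R(u_1u_2).
\]
Here $u_1,u_2$ have spectra in these blocks, and $\|u_1\|,\|u_2\|$ are bounded by the $X^s$ and $X^{-1}$ norms of the corresponding pieces of $u$ and $v$. There are again three cases.

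\emph{Case 1: $N_2\le N_1/8$ or $N_1\le C_0R$.} On the part of the spectrum of $u_1u_2$ that enters $I_R$, we have $|i\mu+R^5|\sim\ell^5\gtrsim N_1^5$. There $(i\mu+R^5)^{-1}$ has $L^2_\mu$ norm $O(N_1^{-5/2})$. By (c),
\[
\Sigma\lesssim N_1^{-3/2}N_2^{5/4}(M_1M_2)^{0.01}\|u_1\|\|u_2\|\le N_1^{-0.23}\|u_1\|\|u_2\| .
\]

\emph{Case 2: $N_2>N_1/8$, $N_1>C_0R$ and $M'>R/16$.} Apply (a) to the factor with the smaller $M_j$. The $L^2_xL^1_t$ bound gives $\Sigma\lesssim(M')^{-0.48}\|u_1\|\|u_2\|$.

\emph{Case 3: $N_2>N_1/8$, $N_1>C_0R$ and $M'\le R/16$.} Then $\kappa_j\sim|n_j|\sim N_1$ for $j=1,2$, and $n_1,n_2$ have opposite signs. Hence $|\kappa_1-\kappa_2|\ge|n_1+n_2|-4M'\ge R/2$, and so $|\mu_1+\mu_2|\gtrsim N_1^4R$. For fixed $n_j$, the frequency $\mu_j$ ranges over a set of measure $O(N_1^4M_j)$. Each of the $O(R)$ integrals in $I_R$ is thus $O(R^{-1}(M_1M_2)^{1/2}\|u_1\|\|u_2\|)$. This gives $\Sigma\lesssim R^{-0.48}\|u_1\|\|u_2\|$.

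In Case 1 there are $O(\log^5(2N_1))$ pairs for each $N_1$. In Cases 2 and 3 there are $O(\log^4(2M'))$ pairs for given $M'$ and $N_1$, by \eqref{dich}, and we use the Cauchy--Schwarz inequality in $N_1\sim N_2$. The sum over all pairs is $O(R^{-1/5}[U,V]_s)$, which is summable in $R$.
\end{proof}

We now close the feedback loop.

\begin{proposition}\label{loop}
Assume \eqref{tau}. Let $T>0$, $(U_0,z_0)\in\Hs^s$ and $V_1,V_2\in X_T^s$. Problem \eqref{lin} with $\sigma=0$, $F=\Q(V_1,V_2)$ and $g=\beta(z_0+y)\circ\theta$ has a unique solution on $(0,T)$, and
\begin{equation}\label{loopest}
\|U\|_{X_T^s}+\|U\|_{C([0,T];H^s)}+\|y\|_{H^{s/5}(0,T)}\le C_T\big(\|(U_0,z_0)\|_{\Hs^s}+[V_1,V_2]_s\big).
\end{equation}
The constant $C_T$ can be chosen to work also on all shorter intervals $(0,T')$.
\end{proposition}

\begin{proof}
First let $g\in H^{s/5}(0,T)$ be given. Apply Propositions \ref{linear} and \ref{bil} to $e^{-t}U$, with $\sigma=1$ and source $\Q(e^{-t}V_1,V_2)$. By Lemma \ref{cut}, we obtain \eqref{loopest} with $\|g\|_{H^{s/5}}$ in place of the norm of $z_0$. Moreover $y=y^0+\mathsf Gg$, where $y^0$ is the output for $g=0$ and $\mathsf G$ is bounded on $H^{s/5}(0,T)$.

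Put $\mathsf Cz=(z\circ\theta)|_{(0,T)}$, which is bounded by Lemma \ref{comp}. It remains to solve
\begin{equation}\label{yeq}
y=y^0+\beta\mathsf G\mathsf C(z_0+y).
\end{equation}
If $y$ vanishes for $t<t_0$, then $\mathsf Cy$ vanishes for $t<t_0+\tau_0$. So does $\mathsf G\mathsf Cy$, by Lemma \ref{uniq}. Hence $\mathsf G\mathsf C$ is nilpotent on $H^{s/5}(0,T)$ and on $H^{-1/5}(0,T)$, and \eqref{yeq} is uniquely solvable with the required bound. The last statement follows by restriction and Lemma \ref{cut}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}(i) and (ii)]
Write the solution in Proposition \ref{loop} as $U^{\rm lin}+\mathcal B(V_1,V_2)$, where $U^{\rm lin}$ is linear in the data. We must solve $U=U^{\rm lin}+\mathcal B(U,U)$. Let $C$ be a constant in \eqref{loopest} that works for both indices $-1$ and $s$, and suppose that
\begin{equation}\label{small}
\|U^{\rm lin}\|_{X_T^{-1}}<\frac1{16C}.
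\end{equation}
The set of $U$ with $\|U\|_{X_T^r}\le2\|U^{\rm lin}\|_{X_T^r}$ for $r\in\{-1,s\}$ is closed in $X_T^{-1}$. The map $U\mapsto U^{\rm lin}+\mathcal B(U,U)$ preserves it and contracts the $X_T^{-1}$ distance by a factor $\frac12$. Its fixed point has the stated regularity, by \eqref{loopest}.

The difference of two fixed points satisfies
\[
U-V=U^{\rm lin}-V^{\rm lin}+\mathcal B(U+V,U-V).
\]
Estimating it first in $X_T^{-1}$ and then in $X_T^s$ gives the Lipschitz dependence.

For arbitrary data, Lemma \ref{cut} shows that \eqref{small} holds once $T\le1$ is small enough, and this condition is open in $\Hs^{-1}$. For arbitrary $T$, it holds when $E_{-1}(0)$ is small, and then \eqref{loopest} gives (ii).

Finally, let $U,V\in X_T^{-1}$ be solutions with the same data that agree for $t<t_0$, where $0\le t_0<T$. With $I=(t_0,t_0+h)$, estimate \eqref{loopest} on $(0,t_0+h)$ gives
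\[
\|\one_I(U-V)\|_{X^{-1}}\le2C\|\one_I(U+V)\|_{X^{-1}}\|\one_I(U-V)\|_{X^{-1}}.
\]
By Lemma \ref{cut}, $U=V$ on $I$ for small $h$. Hence $U=V$ on $(0,T)$.
\end{proof}

\begin{remark}
For $s=0$, the solution lies in the energy class $C([0,T];L^2)\cap L^2(0,T;H_0^2)$ of \cite{BCCS}, and it is unique there as well. Indeed, in that class $\Q(U,U)=\partial_xf$ with $\|f\|_{L^1_x}\lesssim\|U\|_{L^2_x}\|U\|_{H^2_x}$. So $\Q(U,U)\in L^2_tH^{-2}(\T)\subset Y^{-1}$. Proposition \ref{linear} and Lemma \ref{uniq} then give $U\in X_T^{-1}$.
\end{remark}

\subsection{Regularity of the data: an optimal result}
The idea is that a fast wave packet leaves behind a slowly varying profile, quadratic in its amplitude.

\begin{proof}[Proof of Theorem \ref{A}(iii)]
Fix a real $0\ne\chi\in C_c^\infty(0,L)$ and put
\[
V_0^\nu=\tfrac12\,\partial_x\big(\chi(x)\sin\nu x\big)\,(1,1).
\]
These data tend to $0$ weakly in $H^{-1}$ and strongly in $H^r$ for $r<-1$. Let $V^\nu=(\eta,\omega)$ solve the linearized system with data $(V_0^\nu,0)$. By Proposition \ref{loop}, $V^\nu\rightharpoonup0$ in $X_T^{-1}$. Since $X^{-1}\subset H^{1/5}(\R\times\T)$, the sequence tends to $0$ in $L^2_{t,x}$. It is also bounded in $L^2_tH^1_x$. For $t<T'=\min(T,\tau_0)$ we have $V^\nu=e^{tA}V_0^\nu$, which is smooth. Put $u=\eta+\omega$ and $v=\eta-\omega$.

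\begin{claim}\label{cl2}
For $\psi\in C_c^\infty([0,T')\times(0,L))$, as $\nu\to\infty$,
\[
\iint\psi_xu_x^2\to-\frac1{10}\int\psi(0,x)\chi^2\,dx,\qquad \iint\psi_xv_x^2\to0,\qquad\iint\psi\,u_xv_x\to0 .
\]
\end{claim}

Fix $\vartheta\in C_c^\infty(0,L)$ with integral one, and let $\mathcal If$ be the primitive of $f$ orthogonal to $\vartheta$. Set $w=\mathcal Iu$, $w_1=\mathcal Iv$ and $w_2=\mathcal I^2v$. The functions $w$ and $w_1$ are bounded in $L^2_tH^2_x$ and tend to $0$ in $L^2_tH^1_x$. The same holds for $w_2$ with one more derivative.

The functions $(\partial_t+P)w$ and $(\partial_t-P)w_1$ do not depend on $x$, and $(\partial_t-P)w_2$ is a primitive of the second one. Integrating against $\vartheta$ shows that all three tend to $0$ in $L^2_{t,x}$. Multiply the first by $2\psi w$ and integrate by parts. Every space-time integral with a factor $w$ or $w_x$ tends to $0$, and there remains
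\[
-\int\psi(0,x)\,w(0,x)^2\,dx-5\iint\psi_xw_{xx}^2=o(1).
\]
Since $w(0,x)=\chi\sin\nu x+o(1)$, this is the first limit. The same computation for $w_1$, whose initial value is zero, gives the second. For the third, we use $w_2(0,\cdot)=0$ to get
\[
o(1)=\iint\psi\big[w_2(\partial_t+P)w+w(\partial_t-P)w_2\big]=-2\iint\psi\,\partial_x^2w\,\partial_x^3w_2+o(1).
\]
This proves Claim \ref{cl2}.

Let $\Phi=(\varphi,\psi)\in C_c^\infty([0,T')\times(0,L))^2$. The terms of \eqref{Q} with an undifferentiated factor vanish in the limit, so
\[
\int\langle\Q(V^\nu,V^\nu),\Phi\rangle\,dt\to\gamma:=\frac1{40}\int\chi^2\Big(\alpha'\varphi(0,x)+\frac{2+\beta'-3\rho}2\,\psi(0,x)\Big)dx .
\]
By hypothesis we can choose $\Phi$ with $\gamma\ne0$. For small $\eps>0$, the solution $U^\nu$ of \eqref{sys} with data $(\eps V_0^\nu,0)$ exists on $[0,T]$. It satisfies $U^\nu=\eps V^\nu+O(\eps^2)$ in $X_T^{-1}$, uniformly in $\nu$. The equation gives
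\[
-\iint U^\nu\cdot(\Phi_t+JP\Phi)=\eps^2\gamma+O(\eps^3)+o(1)\qquad(\nu\to\infty).
\]
For a fixed small $\eps$, the right side does not tend to $0$. Since $U^\nu$ is bounded in $L^2_{t,x}$, it cannot tend to $0$ in the sense of distributions.
\end{proof}

\section{Long-time behavior of solutions}\label{sec3}

\subsection{Proof of Theorem \ref{B}(i)}
Let $r=s/5$. By \eqref{new} and \eqref{Gb}, we can choose $\delta\in(0,\sigma_0]$ with
\begin{equation}\label{gain}
|\beta|\,e^{\delta\tau_1}(1-d)^{r-1/2}\sup_\mu|G(-\delta+i\mu)|<1 .
\end{equation}
Set $\tilde U=e^{\delta t}U$, $\tilde y=e^{\delta t}y$ and $\tilde z_0=e^{\delta t}z_0$. Then \eqref{sys} becomes \eqref{lin} with
\[
\sigma=-\delta,\qquad F=\Q(\one_{t>0}e^{-\delta t}\tilde U,\tilde U),\qquad g=\beta\mathsf C_\delta(\tilde z_0+\tilde y),
\]
where $\mathsf C_\delta z=e^{\delta\tau}(z\circ\theta)$. Lemma \ref{comp} applies to $\mathsf C_\delta$: when $s<0$, the function $\dot\tau$ is bounded because $\tau$ and $\ddot\tau$ are.

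First take $F=\Q(\one_{t>0}e^{-\delta t}V_1,V_2)$, with $V_1,V_2\in X^s$ supported in $t\ge0$. Let $\mathsf G_\delta$ be the Fourier multiplier $G(-\delta+i\mu)$. By Proposition \ref{linear}, the feedback relation reads
\[
\tilde y=y^0+\beta\mathsf G_\delta\mathsf C_\delta(\tilde z_0+\tilde y),
\]
where $y^0$ is the output for $g=0$. Both $\mathsf G_\delta$ and $\mathsf C_\delta$ preserve support in $[0,\infty)$, and $\mathsf C_\delta\tilde z_0$ is supported there. By \eqref{gain} and Lemma \ref{comp}, $\beta\mathsf G_\delta\mathsf C_\delta$ is a strict contraction for $\|\cdot\|_{r,\Lambda}$ when $\Lambda$ is large. So the relation has a unique solution in $H^r(0,\infty)$. Propositions \ref{linear} and \ref{bil} and Lemma \ref{cut} now give
\begin{equation}\label{glob}
\|\tilde U\|_{X^s}+\|\tilde U\|_{C_b([0,\infty);H^s)}+\|\tilde y\|_{H^r}\lesssim\|(U_0,z_0)\|_{\Hs^s}+[V_1,V_2]_s .
\end{equation}

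Since $[V_1,V_2]_s\le2\|V_1\|_{X^s}\|V_2\|_{X^s}$, the contraction principle in $X^s$ gives a solution on $(0,\infty)$ when $E_s(0)$ is small. For this solution, the left side of \eqref{glob} is $O(E_s(0)^{1/2})$. On $(\theta(t),t)$, the function $e^{-\delta\,\cdot}$ has supremum and variation $O(e^{-\delta t})$. Hence Lemma \ref{cut} yields \eqref{decay}.

Condition \eqref{gain} remains true with $r=0$, so \eqref{glob} also holds with $s=0$. Suppose that $E_0(0)<\infty$. The Picard iterates $\tilde U_j$ are small in $X^s$, and hence in $X^{-1}$. After reducing $\eps$, they satisfy
\[
\|\tilde U_{j+1}\|_{X^0}\le CE_0(0)^{1/2}+\tfrac12\|\tilde U_j\|_{X^0}.
\]
Thus $\|\tilde U\|_{X^0}\lesssim E_0(0)^{1/2}$, and \eqref{glob} with $s=0$ gives the last assertion.\qed

\subsection{Feedback gains: an optimal result}
\begin{proof}[Proof of Theorem \ref{B}(ii)]
Suppose that \eqref{decay} holds for small data. Apply it to $h(U_0,z_0)$, divide by $h^2$ and let $h\to0$. By \eqref{loopest}, every solution of the linearized system satisfies \eqref{decay}. Up to a change of $C$, this includes complex solutions. We show that it is impossible.

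If $L\in\Cr$, take $\eta=\omega=e^{-i\mu t}u(x)$, with $u$ as in the definition of $\Cr$, and $z_0=0$. This solves the linearized system for any delay, and $E_s$ is a positive constant.

Now let $r=s/5$ and $|\beta|\ge\alpha(1-d)^{1/2-r}$.

\smallskip\noindent\emph{The delay.}
Choose numbers $q_j\in[1-d,1]$, $j\ge1$, with $q_j\le(1-d)e^{2^{-j}}$. Put $\pi_0=1$ and $\pi_j=q_1\cdots q_j$, so that $\pi_j\le e\,(1-d)^j$. If $d=0$, then $\pi_j=1$ for all $j$. If $d>0$, we choose the $q_j$ successively so that the numbers $\pi_j^{1/5}$, $j\geq1$, are linearly independent over $\mathbb Q$.

Take $\vartheta\in C_c^\infty(-\frac14,\frac14)$ with $\vartheta(t)=t$ near $0$, $|\vartheta|\le\frac14$ and $\vartheta'\le1$. With $t_j=j-\frac12$, define
\[
\tau(t)=1+\sum_{j\ge1}(1-q_j)\,\vartheta(t-t_j).
\]
This delay satisfies \eqref{tau}, has bounded derivatives, and equals $1$ at the integers. For small $|t'|$ we have $\theta(t_j+t')=t_{j-1}+q_jt'$.

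\smallskip\noindent\emph{The data.}
Fix an integer $T\ge1$. For $0\ne\chi\in C_c^\infty(\R)$ and $\nu>0$, put
\[
f_j(t)=\chi\big(\pi_j(t-t_j)\big)\,e^{i\pi_j\nu(t-t_j)},\qquad 0\le j\le T .
\]
If $\chi$ is supported close enough to $0$, then $f_j$ is supported in $(j-1,j)$ and $f_{j-1}\circ\theta=f_j$. As $\nu\to\infty$,
\begin{equation}\label{fj}
\|f_j\|_{H^r(\R)}=\nu^r\pi_j^{r-1/2}\big(\|\chi\|_{L^2}+o(1)\big).
\end{equation}
The fraction in \eqref{Ga} equals $-1/\alpha$ at $\zeta=1$. Hence there is a sequence $\nu\to\infty$ along which $G(1+i\pi_j\nu)\to-1/\alpha$ for $j=1,\dots,T$. This is immediate if $d=0$. If $d>0$, it follows from Kronecker's theorem, by which a linear flow on a torus with rationally independent frequencies has dense forward orbits. By \eqref{Ga}, $G(1+i\pi_j\nu+i\xi)$ has the same limit for each fixed $\xi\in\R$.

\smallskip\noindent\emph{The response.}
The operator $\mathsf G$ in \eqref{yeq} multiplies by $e^{-t}$, applies the bounded Fourier multiplier $G(1+i\mu)$, and multiplies by $\one_{(0,T)}e^t$. Up to a constant phase, the Fourier transform of $e^{-t}f_j$ is a fixed Schwartz function of $\mu-\pi_j\nu$. Dominated convergence therefore gives
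\[
\mathsf Gf_j=-\alpha^{-1}f_j+o(\nu^r)\quad\text{in }H^r(0,T),\qquad 1\le j\le T .
\]
Take $U_0=0$ and $z_0=f_0$. The solution of \eqref{yeq} is $y=\sum_{j\ge1}(\beta\mathsf G\mathsf C)^jf_0$, and the number of nonzero terms is bounded independently of $\nu$. So
\[
y=\sum_{j=1}^T(-\beta/\alpha)^jf_j+o(\nu^r)\quad\text{in }H^r(0,T).
\]
Restrict this to $(\theta(T),T)=(T-1,T)$. By \eqref{fj} and Lemma \ref{cut}, there is $c>0$, independent of $T$, such that
\[
\liminf_{\nu\to\infty}\Big(\frac{E_s(T)}{E_s(0)}\Big)^{1/2}\ge c\Big(\frac{|\beta|}\alpha\Big)^T\pi_T^{r-1/2}\ge\frac ce\Big(\frac{|\beta|}{\alpha(1-d)^{1/2-r}}\Big)^T\ge\frac ce .
\]
For large $T$ this contradicts \eqref{decay}.
\end{proof}

\subsection{The critical lengths}\label{seccrit}
We return to the original variables.

\begin{proposition}\label{crit}
The set $\Cr$ is at most countable. If $L\in\Cr$, then $L>2\pi\sqrt{5a_1/(3a)}$ and $9a^2\ge20a_1$.
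\end{proposition}

\begin{proof}
Let $u$ be as in the definition of $\Cr$. Multiply its equation by $x\bar u$, integrate and take real parts. This gives
\[
3a\|u'\|_{L^2}^2=\|u\|_{L^2}^2+5a_1\|u''\|_{L^2}^2 .
\]
The function $u'$ is $L$-periodic with mean zero, so $\|u''\|_{L^2}\ge(2\pi/L)\|u'\|_{L^2}$. This yields the bound on $L$. The inequality $\|u'\|_{L^2}^2\le\|u\|_{L^2}\|u''\|_{L^2}$ yields $3a\ge2\sqrt{5a_1}$.

For countability, rescale to $(0,1)$ and consider $-i(a_1\partial_x^5+aL^2\partial_x^3+L^4\partial_x)$ on the domain
\[
\{u\in H^5\cap H_0^2(0,1):u''(0)=u''(1)\}.
\]
These operators are self-adjoint, have compact resolvent, and depend polynomially on $L$ on a fixed domain. By \cite[Theorem VII.3.9]{K}, they have eigenvalues $\mu_j(L)$ and an orthonormal basis of eigenfunctions $e_j(L)$, all real analytic in $L>0$. Applying the resolvent shows that $e_j$ is analytic with values in $H^5$.

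A length is critical exactly when some eigenfunction satisfies $u''(0)=0$. This happens exactly when one of the analytic functions $e_j(L)''(0)$ or $\mu_j(L)-\mu_l(L)$, $j\neq l$, vanishes. Small lengths are not critical, so none of these countably many functions is identically zero. Each of them has at most countably many zeros.
\end{proof}

\section{Conclusion}\label{sec4}
For delays satisfying \eqref{tau}, system \eqref{sys} is locally well posed in $\Hs^s$ for $-1\le s\le0$. In each of these spaces, \eqref{new} is the exact condition for small solutions to satisfy \eqref{decay} for all such delays with bounded $\ddot\tau$. We end with some comments.
\begin{enumerate}
\item Let $L\notin\Cr$, $d>0$ and $(1-d)^{7/10}\le|\beta|/\alpha<(1-d)^{1/2}$. Then \eqref{decay} holds in the energy space for every delay satisfying \eqref{tau}, but fails in $\Hs^{-1}$ for a suitable smooth one. The reason is that an increasing delay lowers the frequency of the boundary signal, which enlarges its negative Sobolev norms.
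\item Theorem \ref{A} applies to all the data considered in \cite{BCCS}, but it does not assert persistence of $H^3$ regularity. If $\beta\ne0$, this would need further assumptions on the history: a solution in $C([0,T];H^3)$ forces $z_0\circ\theta$ to be continuous near $t=0$.
\item Critical lengths do occur. For $a=\frac54$ and $a_1=\frac14$, the function $u=(1-\cos x)^2$ shows that $2\pi\in\Cr$. Theorem \ref{B}(ii) excludes \eqref{decay} at such lengths, but it does not exclude a slower nonlinear decay.
\item Global existence for data that are large in $\Hs^{-1}$ remains open. So does the optimal regularity when $\alpha'=0$ and $3\rho-\beta'=2$.
\end{enumerate}

\end{document}
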